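\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title[Approximate $k$-NN rules in metric spaces]{Universal consistency of approximate $k$-NN rules in all separable metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$ nearest neighbour ($k$-NN) rule is not universally consistent in any infinite-dimensional Banach space, nor even in the Heisenberg group. We determine how far the word ``nearest'' must be relaxed to restore consistency. A rule is $c$-approximate if it votes among $k$ sample points, chosen without seeing the labels, within $c$ times the distance to the $k$-th nearest neighbour. We give an explicit $2$-approximate rule that is strongly universally consistent in every separable metric space. We also show that suitably chosen $2$-approximate neighbours satisfy Stone's lemma with constant $2$, whatever the metric. For each $c\geq1$ we characterize the complete separable spaces admitting a universally consistent $c$-approximate rule; the case $c=1$ is the theorem of Preiss, C\'erou--Guyader and Pestov. The condition is $c>1$ for the Heisenberg group, $c>\sqrt2$ for the Hilbert space, and $c\geq2$ for $L^1$ and $C[0,1]$. Finally, we solve the same problem for an individual distribution. For Brownian paths in $L^2$ the critical ratio is $\frac4{3\pi}\mathrm B(\frac34,\frac12)=1.0170\ldots$
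\end{abstract}
\maketitle

\section*{Introduction}

Stone \cite{stone} proved that the $k$-NN rule is universally consistent in Euclidean spaces. The rule makes sense for any metric, and it is much used for curves and other infinite-dimensional data. This paper is about what survives of Stone's theorem in a general separable metric space.

For the exact rule the answer is now known, and it is mostly negative. By results of Preiss \cite{preiss83}, Assouad and Quentin de Gromard \cite{AQ}, and C\'erou and Guyader \cite{CG}, universal consistency holds in spaces that are sigma-finite dimensional in the sense of Nagata; see also \cite{CKP}. Kumari and Pestov \cite{KP} obtained strong consistency there in the absence of ties. They conjectured that the true boundary for weak consistency is given by the more permissive dimension of de Groot. Pestov \cite{P3} then showed that for complete spaces Nagata's condition is necessary. Thus the rule fails in every infinite-dimensional Banach space and, contrary to a claim in \cite{KP}, in the Heisenberg group. For regression with unbounded responses even Nagata's condition is not enough \cite{GPWW}.

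Learning is nevertheless possible in every separable space, by the Voronoi partition rules of Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} and of Gy\"orfi and Weiss \cite{GW}. These rules give up the defining feature of $k$-NN, a vote among $k$ points about as close to the query as the sample allows. The hybrid of partitioning and $k$-NN proposed in \cite{GW} is again not universally consistent.

We show that this feature can be kept in every separable metric space, at the price of a factor $2$ in the distances. The obstruction comes from hubs, that is, sample points which are neighbours of too many others. In Section \ref{s:prelim} we define a rule that replaces a hub by a random point having the same hub as a neighbour. In Section \ref{s:strong} we prove that it is strongly universally consistent, with ties allowed and under the sole assumptions $k\to\infty$, $k/n\to0$.

The factor $2$ is optimal, and we find the exact price in each space. To every ratio $c\geq1$ corresponds a notion of dimension, which is Nagata's for $c=1$ and vanishes for $c=2$. The main theorem, stated in Section \ref{s:stars} and completed in Section \ref{s:converse}, says that a complete separable space admits a universally consistent $c$-approximate rule exactly when it is sigma-finite dimensional in this sense. In Section \ref{s:examples} we deduce that the critical ratio of a Banach space is a packing constant of its unit ball. We also see that the spaces in the conjecture of \cite{KP} admit every $c>1$.

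In Section \ref{s:stone} we use a second rule, which spreads the queries over the sample as evenly as possible. For $c=2$ it satisfies Stone's lemma with constant $2$, and so Stone's $L^p$ regression theorem holds for it in every separable space. In Section \ref{s:fixed} we show that this rule succeeds under a given distribution whenever any $c$-approximate rule does. We describe those distributions by a density condition and compute the critical ratio of the Wiener measure. Section \ref{s:questions} lists some questions.

Hubs are well documented in high-dimensional data \cite{RNI}. Limiting how often a point may be used is an idea found in $b$-matching classifiers \cite{HJ} and in Blanchard's rule for noiseless online learning \cite{Bl}. We are not aware of earlier work relating universal consistency to the approximation ratio.

\section{Preliminaries: approximate nearest neighbours}\label{s:prelim}

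\subsection{The setting}
Throughout, $(\Omega,d)$ is a separable metric space, $\bar B(x,r)$ is a closed ball, $c\geq1$, and $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. The pairs $(X,Y),(X_1,Y_1),\ldots$ are i.i.d., $\mu$ is the law of $X$, and $\eta(x)=\E[Y\mid X=x]$. Unless stated otherwise, $Y\in\{0,1\}$.

As in \cite{DGKL,KP}, the query $X$ comes with an independent variable $Z$, uniform on $[0,1]$, which the rule may use for random choices. The error of a rule is the conditional probability of a wrong prediction given the sample. The rule is \emph{consistent} if the error tends to the Bayes error in probability, and \emph{strongly consistent} if it does so almost surely. The word \emph{universally} means for every law of $(X,Y)$.

\subsection{Approximate $k$-NN rules}
Let $(x_i)_{i\in S}$ be points indexed by a finite set of integers. Given $x\in\Omega$, order $S$ by the distance $d(x,x_i)$, putting smaller indices first in case of ties. Let $\NN_k(x,S)$ consist of the first $k$ indices, and let $r_k(x)$ be the $k$-th distance. For $j\in S$ we write $\NN_k[j,S]=\NN_k(x_j,S\setminus\{j\})$.

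\begin{dfntn}
A \emph{$c$-approximate $k$-NN rule} selects a set $I(x,z)$ of $k$ indices, as a Borel function of $x$, $z$ and $X_1,\ldots,X_n$, so that
\[d(x,X_i)\leq c\,r_k(x)\quad\text{for all }i\in I(x,z).\]
It forms the estimate $\eta_n(x,z)=\frac1k\sum_{i\in I(x,z)}Y_i$, and predicts $1$ if $\eta_n\geq1/2$ and $0$ otherwise.
\end{dfntn}

The error exceeds the Bayes error by at most $2\iint|\eta_n-\eta|\,d\mu\,dz$. We estimate this integral in the usual way. Let $Y\in[0,1]$, let $f\colon\Omega\to[0,1]$ be Lipschitz, and put $g=|\eta-f|$. Then
\begin{equation}\label{eq:four}
\begin{split}
|\eta_n(x,z)-\eta(x)|\leq{}&\Big|\frac1k\sum_{i\in I(x,z)}(Y_i-\eta(X_i))\Big|+\frac1k\sum_{i\in I(x,z)}g(X_i)\\
&+\min\{1,c\operatorname{Lip}(f)\,r_k(x)\}+g(x).
\end{split}
\end{equation}
Given $X_1,\ldots,X_n$, the first term has expectation at most $k^{-1/2}$. For $x$ in the support of $\mu$ we have $r_k(x)\to0$ almost surely, by the law of large numbers. So the integral of the third term tends to $0$ almost surely, by Fubini's theorem and dominated convergence. Lipschitz functions are dense in $L^1(\mu)$, so $\int g\,d\mu$ can be made arbitrarily small. The geometry enters through the second term.

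\subsection{The substitution rule}
Fix an integer $L\geq2$, for instance $L=2$. The \emph{clients} of an index $i\in S$ are the elements of
\[C(i)=\{j\in S\colon i\in\NN_{2k}[j,S]\}.\]

\begin{dfntn}
Given a query $x$, the \emph{substitution rule with ratio $c$} starts from the ordered list $i_1,\ldots,i_k$ of its $k$ nearest neighbours. For $t=1,\ldots,k$ in turn, it considers the set
\[P(x,i_t)=\{j\in C(i_t)\colon d(x,x_j)\leq c\,d(x,x_{i_t})\}.\]
If this set has fewer than $Lk$ elements, the entry $i_t$ is kept. Otherwise it is replaced by an index drawn uniformly from those elements of $P(x,i_t)$ that are not currently on the list. The final list is $I(x,z)$, where $z$ encodes the draws. (For the finitely many $n$ with $n\leq3k_n$, nothing is replaced.)
\end{dfntn}

The $t$-th selected point is within $c\,r_t(x)$ of $x$ for every $t$. So the rule is $c$-approximate even in the stricter sense used in similarity search \cite{AMNSW}.

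\section{Stars, dimension, and the main theorem}\label{s:stars}

\begin{dfntn}
Points $x_1,\ldots,x_N$ form a \emph{$c$-star} with centre $y\in\Omega$ if
\[d(x_i,x_j)>c\max\{d(x_i,y),d(x_j,y)\}\quad\text{for all }i\neq j.\]
A set $Q\subseteq\Omega$ has \emph{$c$-dimension} $\leq\beta$ if every $c$-star of points of $Q$, with centre anywhere in $\Omega$, has at most $\beta+1$ points. A set is \emph{sigma-finite $c$-dimensional} if it is a countable union of sets of finite $c$-dimension.
\end{dfntn}

Finite $c$-dimension passes to finite unions and, since the inequalities are strict, to closures. By the triangle inequality, \emph{every metric space has $2$-dimension zero.}

Two or more points form a $1$-star exactly when they are the centres of closed balls that have a common point and do not contain each other's centres. The radii of such balls are smaller than the diameter of the star. Cutting a separable space into countably many small pieces, we see that for $c=1$ we recover sigma-finite dimensionality in the sense of Nagata \cite{preiss83,KP}.

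\begin{thrm}\label{th:main}
Fix $c\geq1$ and the sequence $(k_n)$. For a complete separable metric space $\Omega$ the following are equivalent.
\begin{enumerate}
\item $\Omega$ is sigma-finite $c$-dimensional.
\item The substitution rule with ratio $c$ is strongly universally consistent.
\item Some $c$-approximate $k$-NN rule is universally consistent.
\item For every Borel probability measure $\mu$, every $f\in L^1(\mu)$ and $\mu$-a.e.\ $x$,
\[\lim_{r\downarrow0}\frac1{\mu(\bar B(x,cr))}\int_{\bar B(x,r)}|f-f(x)|\,d\mu=0.\]
\end{enumerate}
Completeness is not needed for (1) to imply the other conditions.
\end{thrm}

\begin{crllr}
The substitution rule with ratio $2$ is strongly universally consistent in every separable metric space.
\end{crllr}

The implication (2)$\Rightarrow$(3) is trivial. We prove (1)$\Rightarrow$(4) below, (1)$\Rightarrow$(2) in Section \ref{s:strong}, and both (3)$\Rightarrow$(1) and (4)$\Rightarrow$(1) in Section \ref{s:converse}. The consistency proof uses the dimension only through the following count.

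\begin{lmm}\label{l:count}
Let $Q$ have $c$-dimension $\leq\beta$, let $y\in\Omega$, and let $(x_j)_{j\in A}$ be a finite family in $\Omega$. Put $D(j)=\{l\in A\colon d(x_j,x_l)\leq c\,d(x_j,y)\}$. For each $t\geq0$, at most $(\beta+1)t$ indices $j\in A$ satisfy $x_j\in Q$ and $|D(j)|\leq t$.
\end{lmm}

\begin{proof}
Among these indices pick one, $j$, with $d(x_j,y)$ largest. Discard $D(j)$, which contains $j$, and repeat until none is left. The points picked form a $c$-star with centre $y$. So there are at most $\beta+1$ steps, each discarding at most $t$ indices.
\end{proof}

\begin{rmrk}
Suppose $\Omega$ has $1$-dimension $\leq\beta$, as a Euclidean space does for some $\beta$, and there are no distance ties. Lemma \ref{l:count} with $c=1$ gives $|C(i)|\leq2k(\beta+1)$. So for $L>2(\beta+1)$ no substitution ever occurs, and the rule is the classical one.
\end{rmrk}

For $c=1$, the equivalence of (1) and (4) is Preiss's theorem. For $c=2$, the maximal inequality in the next proof is due to Sawano \cite{Sa} and Terasawa \cite{Te}, following Nazarov, Treil and Volberg \cite{NTV}.

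\begin{proof}[Proof of (1)$\Rightarrow$(4)]
Let $Q$ be closed and of $c$-dimension $\leq\beta$. On the support of $\mu$ put
\[Mf(x)=\sup_{r>0}\frac1{\mu(\bar B(x,cr))}\int_{\bar B(x,r)}|f|\,d\mu.\]
We claim that $\mu\{x\in Q\colon Mf(x)>t\}\leq(\beta+1)\|f\|_1/t$. By right continuity, rational radii suffice. So it is enough to bound the measure of the set $A$ of those $x\in Q$ where the ratio exceeds $t$ for some radius $r(x)$ from a fixed finite set.

Go through these radii in decreasing order. At radius $r$, consider the points of $A$ with $r(x)=r$ that lie outside the balls $\bar B(x',cr(x'))$ around previously chosen points. Choose among them a maximal set with mutual distances $>cr$. By separability, countably many points are chosen in all, and their balls $\bar B(x,cr(x))$ cover $A$. The chosen points whose balls $\bar B(x,r(x))$ contain a given $y$ form a $c$-star. Hence, summing over the chosen points,
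\[\mu(A)\leq\sum\mu(\bar B(x,cr(x)))\leq\frac1t\sum\int_{\bar B(x,r(x))}|f|\,d\mu\leq\frac{\beta+1}t\|f\|_1.\]

For bounded continuous $g$, the upper limit of the ratio in (4) is at most $M(f-g)(x)+|f-g|(x)$. Letting $\|f-g\|_1\to0$, we see that it vanishes a.e.\ on $Q$. Countably many such sets $Q$ cover $\Omega$.
\end{proof}

\section{Strong consistency of the substitution rule}\label{s:strong}

In this section we prove (1)$\Rightarrow$(2), in the following form.

\begin{thrm}\label{th:strong}
Let $\Omega$ be separable and sigma-finite $c$-dimensional, and let $Y\in[0,1]$. Then the substitution rule with ratio $c$ satisfies
\[\int_0^1\!\!\int_\Omega|\eta_n(x,z)-\eta(x)|\,d\mu(x)\,dz\to0\quad\text{almost surely.}\]
\end{thrm}

\begin{rmrk}
By Jensen's inequality the same holds for $\int_0^1\eta_n(x,z)\,dz$. This is a non-randomized average of labels in $\bar B(x,c\,r_k(x))$, with weights at most $1/k$.
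\end{rmrk}

Fix a closed set $Q$ of $c$-dimension $\leq\beta$, and put $b=\beta+1$. For a set $E$ of sample indices define
\[w_E(x)=\frac{\chi_Q(x)}k\int_0^1|I(x,z)\cap E|\,dz,\qquad\lambda(E)=\int w_E\,d\mu.\]
Thus $\lambda$ is a measure on the indices, of total mass at most $1$, recording their influence on queries from $Q$. We show that small sets have little influence. Write
\[\omega(\delta)=2Lb\delta+(2+12b)\sqrt\delta.\]

\begin{prpstn}\label{p:load}
Let $B$ be a Borel set with $\mu(B)<\delta$. Almost surely, for all large $n$, the bound $\lambda(E)\leq\omega(\delta)+2\delta$ holds for $E=\{i\leq n\colon X_i\in B\}$ and for every $E$ with $|E|\leq n^{1/4}$.
\end{prpstn}

Moving a single hub may alter the lists of all queries, so the bounded differences argument of \cite{DGKL,KP} does not apply. Instead we hide about $\sqrt n$ test points among the sample points. There are enough of them to estimate $\lambda$, and too few to disturb the neighbourhoods.

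We begin with a deterministic statement. Let $(x_j)_{j\in U}$ be points of $\Omega$, where $U=\{1,\ldots,m\}$ and $m>3k$. For $i\in U$ put
\[A(i)=\{j\in U\colon i\in\NN_{2k}[j,U]\},\qquad A^+(i)=\{j\in U\colon i\in\NN_{3k}[j,U]\},\]
and for $j\in A(i)$ put
\[D(j,i)=\{l\in A(i)\colon d(x_j,x_l)\leq c\,d(x_j,x_i)\}.\]
Call a set $G\subseteq U$ \emph{regular} if
\begin{enumerate}
\item[(a)] $|G\cap\NN_{3k}[j,U]|\leq k$ for all $j\in U$, and
\item[(b)] $|G\cap D(j,i)|\leq\max\{k,|D(j,i)|/2\}$ for all $i\in U$ and $j\in A(i)$.
\end{enumerate}

\begin{lmm}\label{l:det}
For every $E\subseteq U$ with $|E|\leq\delta m$ there is a function $h_E\colon U\to[0,1]$, with mean at most $\omega(\delta)$, having the following property. If $G$ is regular and the sample is indexed by $S=U\setminus G$, where $|S|>3k$, then $w_{E\cap S}(x_j)\leq h_E(j)$ for all $j\in G$.
\end{lmm}

\begin{proof}
Put $e_i=|E\cap A^+(i)|$, and for $j\in A(i)$ put
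\[p(j,i)=\mathbf 1\{i\in E,\ |D(j,i)|\leq2Lk\}+\min\Big\{1,\frac{4e_i}{|D(j,i)|}\Big\}.\]
Define $h_E(j)=\chi_Q(x_j)\min\{1,\frac1k\sum_{i\in\NN_{2k}[j,U]}p(j,i)\}$.

The second summand of $p(j,i)$ is at most $\sqrt\delta$ unless $|D(j,i)|\leq4e_i/\sqrt\delta$. Two applications of Lemma \ref{l:count}, with $y=x_i$, therefore give
\[\sum_{j\in A(i),\,x_j\in Q}p(j,i)\leq2Lkb\,\chi_E(i)+\sqrt\delta\,|A(i)|+\frac{4be_i}{\sqrt\delta}.\]
Since $\sum_i|A(i)|=2km$ and $\sum_ie_i=3k|E|$, summing over $i$ and dividing by $km$ bounds the mean of $h_E$ by $\omega(\delta)$.

Now let $G$ be regular. By (a), we have $\NN_k(x_j,S)\subseteq\NN_{2k}[j,U]$ for $j\in G$, and $\NN_{2k}[l,S]\subseteq\NN_{3k}[l,U]$ for $l\in S$. Also, deleting $G$ can only lower the rank of a neighbour. So the clients computed in the sample $S$ satisfy
\[A(i)\cap S\subseteq C(i)\subseteq A^+(i)\qquad(i\in S).\]
Let $j\in G$ and $i\in\NN_k(x_j,S)$, so that $j\in A(i)$. Write $D=D(j,i)$ and $P=P(x_j,i)$. Then $D\cap S\subseteq P\subseteq A^+(i)$, and (b) gives
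\[|D|\leq\max\{|P|+k,\,2|P|\}.\]
If $|P|<Lk$, the entry $i$ is kept, and $|D|\leq2Lk$. Otherwise $|D|\leq2|P|$, and the substitute is drawn uniformly from at least $|P|-k\geq|P|/2$ elements of $P$. It then lies in $E$ with probability at most $2e_i/|P|\leq4e_i/|D|$. In both cases the final entry lies in $E$ with probability at most $p(j,i)$. Summing over $i$ finishes the proof.
\end{proof}

\begin{lmm}\label{l:reg}
Let $\theta=q/m\leq1/8$. A uniformly random $q$-element subset $G$ of $U$ fails to be regular with probability at most $2m^2(8\theta)^k$.
\end{lmm}

\begin{proof}
A given $u$-element set is contained in $G$ with probability at most $\theta^u$. Hence $\mathbb P(|G\cap T|\geq u)\leq2^{|T|}\theta^u$ for every $T\subseteq U$. Each of the $m$ conditions in (a) thus fails with probability at most $(8\theta)^k$. For each of the at most $m^2$ conditions in (b), take $u=\lceil\max\{k,|D(j,i)|/2\}\rceil$ to get the bound $(4\theta)^u\leq(8\theta)^k$.
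\end{proof}

\begin{proof}[Proof of Proposition \ref{p:load}]
Let $n$ be large, $q=\lceil\sqrt n\rceil$ and $m=n+q$. Take $m$ independent points with law $\mu$, indexed by $U$, and an independent uniform $q$-element set $G\subseteq U$. The points indexed by $S=U\setminus G$, in their order, are distributed as an $n$-sample. We use them to bound the probability that the conclusion fails at $n$.

Let $\mathcal E$ consist of $\{i\in U\colon X_i\in B\}$ and all subsets of $U$ of size at most $n^{1/4}$. It has at most $T_n=1+(m+1)^{n^{1/4}}$ members. We use Hoeffding's inequality \cite{Ho}: the average of $q$ values in $[0,1]$, sampled independently or without replacement, deviates from its mean by more than $\delta$ in a given direction with probability at most $e^{-2q\delta^2}$. In particular, all $E\in\mathcal E$ have $|E|\leq\delta m$, except with probability $e^{-2m(\delta-\mu(B))^2}$. For $E\in\mathcal E$ consider the inequalities
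\[\lambda(E\cap S)\leq\frac1q\sum_{j\in G}w_{E\cap S}(X_j)+\delta\leq\frac1q\sum_{j\in G}h_E(j)+\delta\leq\omega(\delta)+2\delta.\]

For the first, condition on $G$ and $(X_i)_{i\in S}$. This fixes the sets $E\cap S$ and the functions $w_{E\cap S}$, while the points $X_j$, $j\in G$, remain independent with law $\mu$. The second holds whenever $G$ is regular, by Lemma \ref{l:det}. For the third, condition on all $m$ points. This fixes the functions $h_E$, while $G$ remains uniform. By Lemma \ref{l:reg}, the total probability of failure is at most
\[e^{-2m(\delta-\mu(B))^2}+2m^2(8q/m)^k+2T_ne^{-2q\delta^2}.\]
This is summable in $n$, because $q/m=O(n^{-1/2})$, $k\to\infty$ and $\log T_n=o(q)$. The Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strong}]
Let $0<\ve<1$. Choose a closed set $Q$ of finite $c$-dimension with $\mu(Q)>1-\ve$, then $\delta$ with $\omega(\delta)+2\delta\leq\ve$, and then $f$ in \eqref{eq:four} with $\int g\,d\mu<\ve\delta$. The set $B=\{g>\ve\}$ has measure less than $\delta$. Integrate \eqref{eq:four} over $Q\times[0,1]$. By Proposition \ref{p:load}, the second term almost surely contributes at most $2\ve$ for large $n$. The third contributes $o(1)$, and the fourth at most $\ve$.

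For the first term let $H=\{i\colon\lambda(\{i\})>n^{-1/4}\}$. Since $|H|\leq n^{1/4}$, the indices in $H$ eventually contribute at most $\lambda(H)\leq\ve$. There remains
\[\Phi=\int_0^1\!\!\int_Q\Big|\frac1k\sum_{i\in I(x,z)\setminus H}(Y_i-\eta(X_i))\Big|\,d\mu(x)\,dz.\]
Given $X_1,\ldots,X_n$, this is a function of the independent labels $Y_i$, $i\notin H$, with mean at most $k^{-1/2}$. Changing $Y_i$ changes it by at most $\lambda(\{i\})$, and $\sum_{i\notin H}\lambda(\{i\})^2\leq n^{-1/4}$. McDiarmid's inequality \cite{McD} gives
\[\mathbb P(\Phi>k^{-1/2}+\ve)\leq\exp(-2\ve^2n^{1/4}),\]
which is summable. Adding $\ve$ for the complement of $Q$, we obtain $\limsup\iint|\eta_n-\eta|\leq6\ve$ almost surely.
\end{proof}

\section{Necessity of the dimension condition}\label{s:converse}

Here we finish the proof of Theorem \ref{th:main}. The measure below follows the pattern of Preiss's example \cite{preiss79}, as developed for $c=1$ in \cite{CG,CKP,P3}.

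\begin{thrm}\label{th:converse}
Let $\Omega$ be complete, separable and not sigma-finite $c$-dimensional, and let $0<\ve<1$. There are a probability measure $\mu$ and a closed set $K$ such that
\[\limsup_{n\to\infty}\ \mathbb P\big(X\in K\text{ and no sample point lies in }K\cap\bar B(X,c\,r_k(X))\big)\geq1-\ve.\]
Moreover, condition (4) of Theorem \ref{th:main} fails for $\chi_K$ at every point of $K$.
\end{thrm}

Take $Y=\chi_K(X)$, so that the Bayes error is zero. On the event above, every label in the permitted ball is wrong. So no vote within this ball is consistent, even with weights that depend on the labels and on $\mu$.

\begin{proof}
Let $O$ be the union of all open sigma-finite $c$-dimensional sets. By the Lindel\"of property $O$ is one of them, so $F=\Omega\setminus O$ is non-empty. If an open set $V$ meets $F$, then $V\cap F$ has infinite $c$-dimension, since otherwise $V\subseteq O$.

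We construct finite families $\mathcal B_m$ of disjoint closed balls, with centres in $F$ and positive radii at most $2^{-m}$. Let $\mathcal B_0$ consist of one ball. Given $\mathcal B_{m-1}$, put $a_m=\ve2^{-m}/|\mathcal B_{m-1}|$. Choose $n_m\geq m$ so that
\[\mathbb P\big(\mathrm{Bin}(n_m,a_m)<k_{n_m}\big)\leq1/m,\]
and then an integer $N_m\geq\max\{mn_m,1/a_m\}$.

For each $B=\bar B(v,\rho)$ in $\mathcal B_{m-1}$ take a $c$-star $x_1,\ldots,x_{N_m}$ in $F\cap\bar B(v,\rho/4)$, with centre $y_B$. Its inequalities imply $0<c\,d(x_i,y_B)<\rho/2$, so $y_B\in B$. As they are strict, sufficiently small closed balls $B_i$ around the $x_i$ miss $y_B$ and satisfy
\begin{equation}\label{eq:sep}
\bar B(x,c\,d(x,y_B))\subseteq B\setminus\bigcup_{j\neq i}B_j\quad\text{for all }x\in B_i.
\end{equation}
In particular the $B_i$ are disjoint subsets of $B$. These balls, over all $B$, form $\mathcal B_m$.

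Let $K=\bigcap_m\bigcup\mathcal B_m$. It contains no point $y_B$. By completeness, each nested sequence of our balls determines a point of $K$. So $K$ carries a probability measure $\nu$ giving equal mass to all balls of each family. Put
\[\mu=(1-\ve)\nu+\sum_{m\geq1}a_m\sum_{B\in\mathcal B_{m-1}}\delta_{y_B}.\]
This is a probability measure with $\mu(K)=1-\ve$. The balls of $\mathcal B_m$ have equal $\mu$-measure, which is therefore at most $1/N_m$.

Let $x\in K$, say $x\in B_i\subseteq B\in\mathcal B_{m-1}$, and let $r=d(x,y_B)$. By \eqref{eq:sep}, $K\cap\bar B(x,cr)\subseteq B_i$. With probability at least $1-2/m$, a sample of size $n_m$ misses $B_i$ and contains at least $k_{n_m}$ copies of $y_B$, so that $r_k(x)\leq r$. This proves the first assertion.

Up to a null set, $\bar B(x,cr)$ is contained in $B_i\cup\{y_B\}$, so its measure is at most $2a_m$. On the other hand, $\int_{\bar B(x,r)}|\chi_K-1|\,d\mu\geq a_m$. Since $0<r\leq2^{2-m}$, the second assertion follows.
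\end{proof}

\section{Banach spaces and the dimension of de Groot}\label{s:examples}

We now evaluate the criterion in concrete spaces. For $c>1$ all points of a star are at comparable distances from the centre, which reduces the question to packing at a single scale.

\begin{lmm}\label{l:pack}
Let $c>a\geq1$. Suppose there is $J$ such that no ball $\bar B(y,r)$ with $r\leq\operatorname{diam}Q$ contains more than $J$ points of $Q$ at mutual distances $>ar$. Then $Q$ has finite $c$-dimension.
\end{lmm}

\begin{proof}
We may assume $c<2$. Take a $c$-star in $Q$ with centre $y$ and at least two points. Let $R=d(x_1,y)$ be the largest distance to the centre; then $0<R\leq\operatorname{diam}Q$. For $j\neq1$ we have $cR<d(x_1,x_j)\leq R+d(x_j,y)$. So all distances to $y$ lie in $((c-1)R,R]$. This interval is covered by intervals $(ar/c,r]$ with $r\leq R$, whose number depends only on $a$ and $c$. Each of them accounts for at most $J$ points.
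\end{proof}

A space is sigma-finite dimensional in the sense of de Groot \cite{KP} if it is a countable union of sets that satisfy such a packing bound with $a=1$, each for all sufficiently small $r$. Cutting these sets into pieces of small diameter gives the first statement below. The second follows because the Heisenberg group is doubling but not sigma-finite dimensional in the sense of Nagata \cite{KP}.

\begin{crllr}
In a separable space that is sigma-finite dimensional in the sense of de Groot, in particular in a doubling space, the substitution rule is strongly universally consistent for every $c>1$. The Heisenberg group with the Cygan--Kor\'anyi metric satisfies the conditions of Theorem \ref{th:main} if and only if $c>1$.
\end{crllr}

For an infinite-dimensional Banach space $\Omega$, let $K_f(\Omega)$ be the supremum of those $a$ for which the unit ball contains arbitrarily large finite sets with mutual distances $>a$. This is the finite version of Kottman's constant \cite{Ko}. By Dvoretzky's theorem, $\sqrt2\leq K_f(\Omega)\leq2$.

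\begin{thrm}
In a separable infinite-dimensional Banach space $\Omega$, the conditions of Theorem \ref{th:main} hold for $c>K_f(\Omega)$ and fail for $c<K_f(\Omega)$. They hold
\begin{enumerate}
\item in $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, if and only if $c>2^{1/s}$, where $s=\min\{p,\frac p{p-1}\}$;
\item in $\ell^1$, $L^1[0,1]$ and $C[0,1]$ if and only if $c\geq2$.
\end{enumerate}
\end{thrm}

\begin{proof}
If $\Omega$ is sigma-finite $c$-dimensional, then some ball has finite $c$-dimension, by Baire's theorem. By translation and scaling, so does $\Omega$. Thus the conditions fail exactly when there are arbitrarily large $c$-stars. For $c<K_f(\Omega)$ there are such stars with centre $0$. For $c>K_f(\Omega)$ there are not, by Lemma \ref{l:pack}. The spaces in (2) contain $\ell^1$ isometrically, so they have $K_f=2$.

For (1) we use the Williams--Wells inequality \cite{WW} in $L^p$:
\[\sum_{i,j=1}^N\|x_i-x_j\|^s\leq2N\sum_{i=1}^N\|x_i\|^s.\]
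(It is elementary for $p=1,2,\infty$, and follows for other $p$ by interpolation.) For a $c$-star with centre $0$ and $N\geq2$, the left side exceeds $c^s(N-1)\sum\|x_i\|^s$. If $c^s>2$, this forces $N<c^s/(c^s-2)$.

It remains to find large $2^{1/s}$-stars in $\ell^p$, which embeds isometrically in $L^p$. For $p\leq2$ take the unit vectors $e_1,\ldots,e_N$, at mutual distances $2^{1/p}$. Their distance from $t(e_1+\dots+e_N)$ is $((1-t)^p+(N-1)t^p)^{1/p}$, which is less than $1$ for small $t>0$. For $p\geq2$ take the rows of a Sylvester--Hadamard matrix of order $N$, with the constant column deleted. They have norm $(N-1)^{1/p}$ and mutual distances $2^{1/s}N^{1/p}$.
\end{proof}

\section{Stone's lemma in an arbitrary metric space}\label{s:stone}

Stone's lemma says that, in the absence of ties, a point of $\mathbb R^d$ is among the $k$ nearest neighbours of at most $\gamma_dk$ others, where $\gamma_d$ grows exponentially with $d$. We show that for well chosen $2$-approximate neighbours the bound is $2k$, in every metric space.

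Let $(x_j)_{j\in U}$ be a family of more than $k$ points. Let $r_k[j]$ be the distance from $x_j$ to its $k$-th nearest neighbour among the others, and put
\[V_j=\{i\neq j\colon d(x_j,x_i)\leq c\,r_k[j]\}.\]
Consider the directed graphs on $U$ in which each $j$ sends edges to exactly $k$ distinct elements of $V_j$. Write $\deg i$ for the in-degree, and call such a graph \emph{balanced} if it minimizes $\sum_i(\deg i)^2$. For $E\subseteq U$ let
\[\df(E)=\sum_{j\in U}(k-|V_j\setminus E|)_+,\]
the number of edges that cannot avoid $E$. The next lemma is the alternating path argument familiar from load balancing; compare \cite{HLLT}.

\begin{lmm}\label{l:bal}
For a balanced graph and an integer $t\geq0$, there is $E\subseteq U$ with $\sum_i(\deg i-t)_+=\df(E)-t|E|$.
\end{lmm}

\begin{proof}
Write $i\leadsto i'$ if some $j$ sends an edge to $i$, sends none to $i'$, and has $i'\in V_j$. Let $E$ consist of the vertices of degree $>t$ and all vertices reachable from them by such steps.

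Every vertex of $E$ has degree at least $t$. Otherwise we could redirect edges along a simple path from a vertex of degree $\geq t+1$ to one of degree $\leq t-1$. This changes only the degrees of the two ends and lowers the sum of squares.

If $j$ sends an edge into $E$, then by the definition of $E$ it sends edges to all of $V_j\setminus E$. If it does not, then $|V_j\setminus E|\geq k$. So exactly $\df(E)$ edges end in $E$, and the identity follows.
\end{proof}

\begin{thrm}\label{th:stone}
For $c=2$, all in-degrees of a balanced graph are at most $2k$.
\end{thrm}

\begin{proof}
By Lemma \ref{l:bal} it suffices to show $\df(E)\leq2k|E|$ for every $E$. The indices $j\in E$ contribute at most $k|E|$. The other contributions come from $T=\{j\notin E\colon|V_j\setminus E|<k\}$, and each $j\in T$ contributes at most $|\NN_k[j,U]\cap E|$. Their total is thus at most $\sum_{i\in E}|T_i|$, where $T_i=\{j\in T\colon i\in\NN_k[j,U]\}$.

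If $T_i$ is non-empty, take $j\in T_i$ with $d(x_j,x_i)$ largest. Every other $l\in T_i$ has $d(x_j,x_l)\leq2d(x_j,x_i)\leq2r_k[j]$, so it lies in $V_j\setminus E$. Hence $|T_i|\leq k$.
\end{proof}

The \emph{balanced rule with ratio $c$} inserts the query into the sample at a uniformly random position. It takes the first balanced graph on these $n+1$ points, in a fixed enumeration of graphs, and selects the $k$ out-neighbours of the query. The enlarged sample is i.i.d.\ and independent of the position of the query. So for every Borel function $F\geq0$,
\begin{equation}\label{eq:exch}
\E\,\frac1k\sum_{i\in I(X,Z)}F(X_i,Y_i)=\frac1{k(n+1)}\,\E\sum_{i=1}^{n+1}F(X_i,Y_i)\deg i,
\end{equation}
where the degrees refer to the graph on $X_1,\ldots,X_{n+1}$.

\begin{crllr}
Let $\Omega$ be any separable metric space and $1\leq p<\infty$. For every real response with $\E|Y|^p<\infty$, the balanced rule with ratio $2$ satisfies $\E|\eta_n(X,Z)-\eta(X)|^p\to0$.
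\end{crllr}

\begin{proof}
We follow Stone \cite{stone}. By Theorem \ref{th:stone}, the quantity \eqref{eq:exch} is at most $2\,\E F(X,Y)$. By Jensen's inequality, replacing $Y$ with a truncation $Y'$ changes $\eta_n-\eta$ by at most $3\|Y-Y'\|_p$ in $L^p$. So we may assume that $Y$ is bounded, and then that $Y\in[0,1]$ and $p=1$. Now \eqref{eq:four} gives $\limsup\E|\eta_n-\eta|\leq3\int g\,d\mu$, which is arbitrarily small.
\end{proof}

\section{Individual distributions and the Wiener measure}\label{s:fixed}

\subsection{A density criterion}
We now fix $\mu$ and ask for consistency under all regression functions. For $0<\alpha<1$ put
\[\varrho_\alpha(x)=\min\{r\geq0\colon\mu(\bar B(x,r))\geq\alpha\},\qquad W_\alpha(x)=\bar B(x,c\,\varrho_\alpha(x)).\]
The function $\varrho_\alpha$ is $1$-Lipschitz.

\begin{thrm}\label{th:fixed}
Let $\mu$ be a Borel probability measure on a separable metric space, and let $(k_n)$ be non-decreasing. The following are equivalent.
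\begin{enumerate}
\item Some $c$-approximate $k$-NN rule is consistent under $(\mu,\eta)$ for every $\eta$.
\item The balanced rule with ratio $c$ is consistent under $(\mu,\eta)$ for every $\eta$.
\item For every Borel set $A$,
\[\lim_{\alpha\downarrow0}\int_A\Big(1-\frac{\mu(A\cap W_\alpha(x))}\alpha\Big)_+d\mu(x)=0.\]
\end{enumerate}
Monotonicity of $(k_n)$ is needed only for (1)$\Rightarrow$(3).
\end{thrm}

The rule in (1) may depend on $\mu$, while the balanced rule does not. For $c=1$ and no ties, (3) is the Lebesgue density property in measure, taken along balls of equal mass. Along balls of equal radius this property does not imply consistency \cite{P3}. For the exact rule, sufficient conditions in terms of balls of equal mass are given in \cite{GPWW}.

\begin{proof}
The implication (2)$\Rightarrow$(1) is trivial.

(1)$\Rightarrow$(3). Suppose that for some $A$ the integral is at least $\gamma>0$ along a sequence $\alpha\to0$. For each such $\alpha$ take the least $n$ with $k_n/n\leq(1-\gamma/8)\alpha$. Then $n\to\infty$, and $n\alpha/k\to(1-\gamma/8)^{-1}$ by monotonicity. By Chebyshev's inequality, $r_k(x)\leq\varrho_\alpha(x)$ with probability tending to $1$, uniformly in $x$. So for any $c$-approximate rule, the expected fraction of selected points lying in $A$ is eventually at most
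\[\min\Big\{1,\frac nk\mu(A\cap W_\alpha(x))\Big\}+o(1)\leq\min\Big\{1,\frac{\mu(A\cap W_\alpha(x))}\alpha\Big\}+\frac\gamma2.\]
Let $\tau$ be the fraction of selected points outside $A$. Then $\E[\chi_A(X)\tau]\geq\gamma/2$, so the event $\{X\in A,\ \tau\geq\gamma/4\}$ has probability at least $\gamma/4$.

Take $\eta=\frac12(1+\gamma/4)\chi_A$. On this event the Bayes label is $1$, whereas the conditional mean of $\eta_n$ is at most $\frac12(1-\gamma^2/16)$ and its conditional variance is at most $1/k$. The expected excess error is therefore at least $\gamma^2/16-o(1)$ along our sequence.

(3)$\Rightarrow$(2). \emph{Step 1: uniformity.} Put
\[\Delta_\alpha(E)=\int\big(1-\mu(W_\alpha(x)\setminus E)/\alpha\big)_+\,d\mu(x).\]
This increases with $E$, and (3) applied to $\Omega\setminus E$ gives $\limsup_{\alpha\downarrow0}\Delta_\alpha(E)\leq\mu(E)$. Fix $0<\ve<1$. There is an integer $J$ such that $\Delta_\alpha(E)\leq\ve$ whenever $\alpha\leq1/J$ and $\mu(E)\leq1/J$. Indeed, otherwise there are $\alpha_m\to0$ and sets $E_m$ with $\Delta_{\alpha_m}(E_m)>\ve$ and $\sum\mu(E_m)<\ve$. Their union contradicts the last bound.

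\emph{Step 2: balancing the measure.} Let $\alpha\leq1/J$. Consider the functions $\varphi\in L^2(\mu\otimes\mu)$ satisfying, almost everywhere,
\[0\leq\varphi(x,y)\leq\chi_{W_\alpha(x)}(y),\qquad\int\varphi(x,y)\,d\mu(y)=\alpha.\]
They form a non-empty, convex, weakly compact set. Choose $\varphi$ minimizing $\int h^2d\mu$, where $h(y)=\int\varphi(x,y)\,d\mu(x)$. The set $E=\{h>J\alpha\}$ has measure at most $1/J$.

For almost every $x$, one of the integrals $\int_E\varphi(x,\cdot)\,d\mu$ and $\int_{W_\alpha(x)\setminus E}(1-\varphi(x,\cdot))\,d\mu$ vanishes. Otherwise, moving mass proportionally from $E$ to $W_\alpha(x)\setminus E$ would lower $\int h^2d\mu$ to first order. Hence $\int_Eh\,d\mu\leq\alpha\Delta_\alpha(E)\leq\ve\alpha$. The function $\psi(x,y)=\varphi(x,y)\chi_{\Omega\setminus E}(y)$ thus satisfies
\[\int\psi\,d\mu(y)\leq\alpha,\qquad\int\psi\,d\mu(x)\leq J\alpha,\qquad\iint\psi\geq(1-\ve)\alpha.\]

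\emph{Step 3: balancing the sample.} Let $n$ be large and $\alpha=(1-\ve)k/n$. For the points $X_1,\ldots,X_{n+1}$ put $v_{ji}=\psi(X_j,X_i)$ if $i\neq j$ and $r_k[j]\geq\varrho_\alpha(X_j)$, and $v_{ji}=0$ otherwise. Almost surely $0\leq v_{ji}\leq\chi_{V_j}(i)$. So every index set $E'$ has
\[\df(E')\leq\sum_j\Big(k-\sum_iv_{ji}\Big)_++\sum_{i\in E'}\sum_jv_{ji},\]
and Lemma \ref{l:bal} yields
\[\sum_i(\deg i-Jk)_+\leq\sum_j\Big(k-\sum_iv_{ji}\Big)_++\sum_i\Big(\sum_jv_{ji}-Jk\Big)_+.\]

The open ball of radius $\varrho_\alpha(X_j)$ has measure at most $\alpha$, so $r_k[j]<\varrho_\alpha(X_j)$ has probability at most $1/(\ve^2k)$. Given $X_j$, the sum $\sum_{i\neq j}\psi(X_j,X_i)$ has mean and variance at most $k$, and its unconditional mean is at least $(1-2\ve)k$. Given $X_i$, the sum $\sum_{j\neq i}\psi(X_j,X_i)$ has mean and variance at most $Jk$. Therefore
\[\frac1{n+1}\,\E\sum_i(\deg i-Jk)_+\leq\ve^{-2}+2\ve k+\sqrt k+\sqrt{Jk}.\]
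By \eqref{eq:exch}, the second term of \eqref{eq:four} has expectation at most $J\int g\,d\mu+2\ve+o(1)$. Hence $\limsup\E|\eta_n-\eta|\leq(J+1)\int g\,d\mu+2\ve$. Let first $\int g\,d\mu$ and then $\ve$ tend to zero.
\end{proof}

\subsection{Brownian paths}
The measures of Section \ref{s:converse} are built for the purpose. The same phenomenon occurs for the most familiar model of functional data. Put
\[\kappa=\frac1\pi\mathrm B\Big(\frac34,\frac12\Big)=\frac2\pi\int_0^1\sqrt{\frac\rho{1-\rho^2}}\,d\rho,\qquad c_W=\frac43\kappa=1.0170\ldots\]

\begin{thrm}
Let $\mu$ be the Wiener measure on $L^2[0,1]$. If $c>c_W$, the balanced rule with ratio $c$ is consistent under $(\mu,\eta)$ for every $\eta$. On the other hand, for each $\ve>0$ there is a closed set $A$ such that, for $Y=\chi_A(X)$, the expected error of every $c$-approximate $k$-NN rule with $c<c_W$ is eventually at least $1-\ve$.
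\end{thrm}

The second statement covers the exact $k$-NN rule. That the density theorem fails for this measure is a case of the results of \cite{WYZZZ}. Small balls with random centres are studied in \cite{DL}, and the Gaussian coupling below is familiar from rate--distortion theory with a prescribed output law; compare \cite{BM}.

\begin{proof}
In the Karhunen--Lo\`eve basis write $x=(\sigma_i\xi_i)$ and $y=(\sigma_i\zeta_i)$, where $\sigma_i^{-1}=\pi(i-\frac12)$. Under $\mu$ the $\xi_i$ are independent standard normal variables. By the law of the iterated logarithm, the closed sets
\[A_M=\Big\{x\colon\Big|\sum_{i\leq m}(\xi_i^2-1)\Big|\leq Mm^{2/3}\text{ for all }m\Big\}\]
have measure tending to $1$ as $M\to\infty$.

Let $t\to\infty$ and $u_i=t\sigma_i^2$. If $F$ is increasing, $O(u)$ at $0$ and $O(\log u)$ at $\infty$, then comparison with an integral gives
\begin{equation}\label{eq:riemann}
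\sum_iF(u_i)\sim\frac{\sqrt t}\pi\int_0^\infty F(s^{-2})\,ds=\frac{\sqrt t}\pi\int_0^\infty u^{-1/2}\,dF(u).
\end{equation}
If moreover $F(u)\leq\min\{1,u\}$, summation by parts gives, uniformly on $A_M$,
\begin{equation}\label{eq:abel}
\Big|\sum_iF(u_i)(\xi_i^2-1)\Big|\leq M\sum_iF(u_i)\,i^{-1/3}=O(t^{1/3}).
\end{equation}
Consequently, for $x\in A_M$,
\[-\log\int e^{-t\|x-y\|^2/2}\,d\mu(y)=\frac12\sum_i\Big(\log(1+u_i)+\frac{u_i\xi_i^2}{1+u_i}\Big)\sim\frac34\sqrt t.\]
De Bruijn's Tauberian theorem \cite[Th.~4.12.9]{BGT} says that, for a random variable $V\geq0$, the relation $-\log\E e^{-tV}\sim C\sqrt t$ implies $-\log\mathbb P(V\leq v)\sim C^2/(4v)$ as $v\downarrow0$. Thus $-\log\mu(\bar B(x,r))\sim9/(32r^2)$. With $R=\log(1/\alpha)$, this gives
\begin{equation}\label{eq:radius}
\varrho_\alpha(x)\sim\tfrac34(2R)^{-1/2}\qquad(\alpha\downarrow0).
\end{equation}

Define $\rho_i\in(0,1)$ by $u_i=\rho_i/(1-\rho_i^2)$, and put $a_i=\rho_i/(1+\rho_i)=u_i(1-\rho_i)$. Let $\Pi_t$ be the coupling of $\mu$ with itself in which the pairs $(\xi_i,\zeta_i)$ are independent and Gaussian with correlations $\rho_i$. Since $\sum\rho_i^2<\infty$, Kakutani's theorem shows that $\Pi_t$ has a density $p_t$ with respect to $\mu\otimes\mu$, namely the product of the two-dimensional densities:
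\[\log p_t(x,y)=-\frac12\sum_i\log(1-\rho_i^2)+\frac12\sum_ia_i(\xi_i^2+\zeta_i^2)-\frac t2\|x-y\|^2.\]
Both $-\frac12\sum\log(1-\rho_i^2)$ and $\sum a_i$ are asymptotic to $\frac\kappa2\sqrt t$. Indeed, with $G(\rho)=\sqrt{\rho(1-\rho)/(1+\rho)}$, the corresponding integrals in \eqref{eq:riemann} are
\[\int_0^1\frac{G(\rho)}{1-\rho}\,d\rho=\frac{\pi\kappa}2\qquad\text{and}\qquad\int_0^1\frac{G(\rho)}{\rho(1+\rho)}\,d\rho,\]
and they differ by $2\int_0^1G'=0$. By \eqref{eq:abel}, uniformly for $x,y\in A_M$,
\begin{equation}\label{eq:mehler}
\log p_t(x,y)=\kappa\sqrt t-\tfrac t2\|x-y\|^2+o(\sqrt t).
\end{equation}

Let $c<c_W$ and $x\in A_M$. Fatou's lemma gives $\int p_t(x,y)\,d\mu(y)\leq1$. Taking $\sqrt t=\kappa/r^2$ in \eqref{eq:mehler}, we obtain
\[\mu(A_M\cap\bar B(x,r))\leq\exp\Big(-\frac{\kappa^2+o(1)}{2r^2}\Big)\qquad(r\downarrow0).\]
By \eqref{eq:radius}, $\mu(A_M\cap W_\alpha(x))\leq\alpha^{(c_W/c)^2+o(1)}=o(\alpha)$. Take $\alpha=2k/n$. With probability tending to $1$, we have $r_k(x)\leq\varrho_\alpha(x)$ and fewer than $k/2$ sample points lie in $A_M\cap W_\alpha(x)$. For $Y=\chi_{A_M}(X)$ the point $x$ is then misclassified. So $A=A_M$ works as soon as $\mu(A_M)>1-\ve$.

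Let $c>c_W$. Choose $\theta<1$ with $c_W<c\sqrt\theta$, and set $\sqrt t=2\theta R/\kappa$. Under $\Pi_t$ the variable $\frac t2\|x-y\|^2$ has mean $\sum a_i$ and variance $2\sum a_i^2=O(\sqrt t)$. Together with \eqref{eq:mehler}, this shows that
\[\sqrt{2R}\,\|x-y\|\to\kappa/\sqrt\theta<\tfrac34c,\qquad R^{-1}\log p_t(x,y)\to\theta\]
in $\Pi_t$-probability. By \eqref{eq:radius}, the set $T=\{(x,y)\colon y\in W_\alpha(x),\ p_t(x,y)\leq1/\alpha\}$ has $\Pi_t(T)\to1$.

Let $A$ be any Borel set. Approximating $\chi_A$ in $L^1(\mu)$ by Lipschitz functions shows that $\Pi_t(A\times A^c)\to0$. Also, $\mu(A\cap W_\alpha(x))/\alpha$ is at least the conditional $\Pi_t$-probability, given $x$, that $y\in A$ and $(x,y)\in T$. So the integral in Theorem \ref{th:fixed}(3) is at most $\Pi_t(A\times A^c)+\Pi_t(T^c)$, which tends to zero.
\end{proof}

\section{Remaining questions}\label{s:questions}

Strong consistency and Stone's lemma were obtained for two different rules. We do not know whether the balanced rule with ratio $2$ is strongly universally consistent. We have also left open the endpoint $c=c_W$ for the Wiener measure.

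Our rules keep the metric and change the neighbours, and one may try the opposite. Given a probability measure $\mu$ on a separable metric space, is there a bi-Lipschitz equivalent metric for which the exact $k$-NN rule is consistent under $(\mu,\eta)$ for every $\eta$?

\end{document}
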